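\documentclass[11pt,fleqn]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Exact representation in TVS and groups]{Exact representation of continuous maps into topological vector spaces and groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a compact metrizable space of topological dimension $d$ carries $2d+1$ continuous real functions $\varphi_q$ such that every continuous map into a complete metrizable topological vector space, locally convex or not, equals $\sum_q g\circ\varphi_q$ for one continuous curve $g$. For $d\geq 2$ the number of terms is optimal, and neither completeness nor metrizability can be dropped. We then remove the linear structure. A map into a completely metrizable group is a product of $4d+2$ curves composed with fixed real functions, or of $2d+1$ if the group is abelian, exactly when it is homotopic to a constant.
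\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Neural networks are widely used to learn maps whose inputs and outputs are functions. The underlying approximation theory goes back to \cite{Chen-Chen}, and it has recently been carried over to locally convex topological vector spaces (TVSs) \cite{Ismailov,Oliveira-Pestov,Saini}. Zappala \cite[Theorem~4.2]{Zappala} showed that local convexity can be given up when the compact set $K$ of inputs has finite topological dimension. His approximants first encode the input by finitely many real numbers. Both the encoder and its dimension depend on the map and on the accuracy.

For real valued maps, finite dimension gives much more than approximation. By the superposition theorem of Kolmogorov \cite{Kolmogorov}, as extended by Ostrand \cite{Ostrand}, a compact metrizable space $K$ of dimension $d$ has a fixed continuous encoder $(\varphi_1,\ldots,\varphi_{2d+1})$ such that every continuous $T:K\to\R$ can be written as
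\begin{equation}\label{eq:KO}
T(x)=\sum_{q=1}^{2d+1}g_q(\varphi_q(x)),
\end{equation}
with continuous functions $g_q$ of one variable. Sternfeld \cite{Sternfeld} proved that fewer terms do not suffice when $d\geq2$. We ask whether finite dimension can replace local convexity in this exact statement too.

The usual proof of \eqref{eq:KO} assigns a fraction of $T$ to each term. With equal fractions, the remainder is essentially a sum of $2d$ vectors of the form $\pm T(y)/(2d+1)$, and one iterates. This works in Banach spaces. In $L^p$ with $0<p<1$, however, the bound on the remainder is multiplied at each step by $(2d)^{1/p}/(2d+1)$, which for $p=1/2$ exceeds $1$ for every $d\geq 1$. In $L^0$ there is no homogeneous norm, and in a group there are no fractions. The extensions in \cite{Feng-Gartside,Laczkovich} enlarge the domain and keep real values, and the application to networks in \cite{Ismailov} has finite dimensional outputs. The closest results without convexity that we know are those of \cite{LMP,Leiderman-Morris}, which embed the free abelian topological group and the free TVS of a cube into those of an interval. A formula like \eqref{eq:KO} requires homomorphisms to extend along such an embedding, and no Hahn--Banach theorem is available for that purpose.

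Our approach replaces averaging by cancellation. We construct encoders for which, at a suitable frequency $\lambda$, the numbers $\sin\lambda\varphi_q(x)$ nearly split into $d$ opposite pairs and one remaining number, and the remaining number is any prescribed continuous function of $x$ with values in $[0,1]$. Opposite pairs cancel under every odd curve, whatever its target. We use Baire's theorem in the manner of Hedberg \cite{Hedberg} and Kahane \cite{Kahane}. For $d=0$ our condition is a form of the Kronecker property, which was obtained by category methods in \cite{Kaufman}.

The main result is Theorem~\ref{thm:F}, which proves \eqref{eq:KO} in every complete metrizable TVS. One encoder serves all targets, and a single outer curve suffices, as in Lorentz's scalar version \cite{Lorentz}. Theorem~\ref{thm:cube} shows that for quasi-Banach targets one can also keep Kolmogorov's own additive encoders on the cube. Theorems~\ref{thm:abelian} and~\ref{thm:group} treat all completely metrizable groups, where homotopy turns out to be the only obstruction. Theorem~\ref{thm:sharp} shows that completeness and metrizability are both needed, even for locally convex targets.

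\section{Preliminaries}

We fix notation and state the known results that we use. All vector spaces are real, and all TVSs and topological groups are Hausdorff. Throughout, $d\geq 0$ is an integer and
\[
N=2d+1 .
\]
We give $\R^N$ the maximum norm, and we apply the sine to vectors coordinatewise.

\begin{definition}
An \emph{$F$-space} is a TVS whose topology is given by a complete translation invariant metric.
\end{definition}

We write $|y|$ for the distance from $y$ to $0$. The metric can be chosen so that $|sy|\leq|y|$ for $s\in[-1,1]$, and we always do so. A \emph{quasi-Banach space} is a locally bounded $F$-space. By the Aoki--Rolewicz theorem, its topology comes from an absolutely homogeneous functional with $\|y+z\|^p\leq\|y\|^p+\|z\|^p$ for some $0<p\leq1$. See \cite{KPR} for these facts.

We write $\dim$ for covering dimension. Let $K$ be compact metric with $\dim K\leq d$, and let $\delta>0$. By \cite{Ostrand}, there is a covering of $K$ by nonempty open sets $U_1,\ldots,U_r$ of diameter less than $\delta$, each carrying a colour in $\{0,\ldots,d\}$, such that sets of the same colour are disjoint. Choose points $x_i\in U_i$ and a partition of unity $\{\eta_i\}$ with closed supports $S_i\subset U_i$. We call these data a \emph{coloured partition of mesh $\delta$}. At each point at most $d+1$ of the $\eta_i$ are nonzero.

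We need three more theorems from dimension theory \cite{Engelking}.
\begin{itemize}
\item (Hurewicz) A compact metric space with a continuous finite-to-one map into $\R$ has dimension at most $1$.
\item (Sum theorem) A compact metric space that is a countable union of closed sets of dimension at most $1$ has dimension at most $1$.
\item (Marde\v{s}i\'c) A continuous map from a compact Hausdorff space of dimension at most $d$ into a metrizable space factors continuously through a compact metrizable space of dimension at most $d$.
\end{itemize}

Following \cite{Zappala}, we extend encoders from a compact set to the ambient TVS by Kat\v{e}tov's theorem \cite{Katetov}. It states that a bounded uniformly continuous real function on a subset of a uniform space has a uniformly continuous extension to the whole space.

Finally, for $d\geq2$ Kolmogorov \cite{Kolmogorov} constructed continuous functions $\kappa_{iq}:[0,1]\to\R$ such that the sums $\varphi_q(x)=\sum_{i=1}^d\kappa_{iq}(x_i)$, $q=1,\ldots,N$, have the following \emph{separation property}. For each $\delta>0$ there are finite families $\mathcal S_1,\ldots,\mathcal S_N$ of closed subsets of $[0,1]^d$ of diameter less than $\delta$ such that, for each $q$, the sets $\varphi_q(S)$ with $S\in\mathcal S_q$ are pairwise disjoint, and each point of the cube lies outside $\bigcup\mathcal S_q$ for at most $d$ values of $q$. This is used only in Theorem~\ref{thm:cube}.

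\section{Exact representation in complete metrizable topological vector spaces}

We begin with a property of encoders that does not mention any target space. We show that almost every encoder has this property, in the sense of category, and then derive the representation from it.

For $c\in[0,1]$, let $Z_c\subset[-1,1]^N$ be the set of vectors obtained by permuting the coordinates of
\[
(c,\,s_1,\,-s_1,\,\ldots,\,s_d,\,-s_d),\qquad s_1,\ldots,s_d\in[-1,1].
\]
If $A$ is a map from $[-1,1]$ into an abelian group and $A(-t)=-A(t)$, then
\begin{equation}\label{eq:cancel}
\sum_{q=1}^N A(z_q)=A(c)\qquad\text{for all } z\in Z_c .
\end{equation}
Note that $\dist(u,Z_c)$ is $1$-Lipschitz in each of $u$ and $c$.

\begin{definition}
A continuous map $\varphi:K\to\R^N$ is \emph{cancelling} if, for every continuous $\psi:K\to[0,1]$ and every $\varepsilon>0$, there is $\lambda>0$ with
\begin{equation}\label{eq:def}
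\max_{x\in K}\,\dist\big(\sin\lambda\varphi(x),\,Z_{\psi(x)}\big)<\varepsilon .
\end{equation}
\end{definition}

The key step is to move most of the cube $[-1,1]^N$ into $Z_c$ while preserving its faces. For $u\in[-1,1]^N$, let $u_{(1)}\leq\cdots\leq u_{(N)}$ be its coordinates in increasing order, and put $u_{(0)}=-1$ and $u_{(N+1)}=1$. The $2d+2$ \emph{gaps}
\[
\Delta_k(u)=u_{(k+1)}-u_{(k)},\qquad k=0,\ldots,N,
\]
are continuous in $u$. Let $\Omega$ be the set of those $u$ for which at most $d$ gaps vanish.

\begin{lemma}\label{lem:pairing}
There is a continuous map $R:\Omega\times[0,1]\to[-1,1]^N$ such that $R(u,c)\in Z_c$, and $R_q(u,c)=u_q$ whenever $u_q=\pm1$.
\end{lemma}

\begin{proof}
For $i=0,\ldots,N$ put
\[
e_i=\{\lfloor i/2\rfloor,\ N-\lceil i/2\rceil\},\qquad \beta_i(u)=\min_{k\in e_i}\Delta_k(u).
\]
Thus $e_{2m}=\{m,2d+1-m\}$ and $e_{2m+1}=\{m,2d-m\}$ for $m=0,\ldots,d$.

If $\Delta_k(u)>0$, the splitting of the coordinates into the $k$ smallest and the $N-k$ largest is unambiguous and locally constant. Coordinates equal to $-1$ fall in the first part, and coordinates equal to $1$ fall in the second. On the relatively open set $\{\beta_i>0\}$ we can therefore define a locally constant vector $z^i(u)$, equal to $-1$ at the $\lfloor i/2\rfloor$ smallest coordinates of $u$, to $1$ at the $\lceil i/2\rceil$ largest, and to $0$ elsewhere. It satisfies $z^i_q(u)=u_q$ whenever $u_q=\pm1$. We will take $R$ to be a convex combination of these vectors.

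For $u\in\Omega$ set
\[
E_m=\sum_{k=0}^m\beta_{2k},\qquad O_m=\sum_{k=m}^d\beta_{2k+1},\qquad \mu=\max_{0\leq m\leq d}\min(E_m,O_m),
\]
with $E_{-1}=O_{d+1}=0$. We claim that $\mu>0$. The $d+1$ sets $e_0,e_2,\ldots,e_{2d}$ are disjoint and at most $d$ gaps vanish, so there is a least $m$ with $\beta_{2m}>0$. The $d+1$ sets
\[
e_0,\ e_2,\ \ldots,\ e_{2m-2},\quad e_{2m+1},\ e_{2m+3},\ \ldots,\ e_{2d+1}
\]
are also disjoint, so $\beta_i>0$ for one of them. By minimality of $m$, this $i$ is odd. Hence $E_m>0$ and $O_m>0$, which proves the claim.

Define continuous nonnegative weights on $\Omega\times[0,1]$ by
\begin{align*}
w_{2m}&=(1-c)\,\frac{\min(E_m,\mu)-\min(E_{m-1},\mu)}{\mu},\\
w_{2m+1}&=c\,\frac{\min(O_m,\mu)-\min(O_{m+1},\mu)}{\mu}.
\end{align*}
The even weights add up to $1-c$ and the odd weights add up to $c$. Moreover $w_i=0$ wherever $\beta_i=0$, so $w_iz^i$ is continuous when extended by zero. Therefore $R=\sum_iw_iz^i$ is continuous, takes values in $[-1,1]^N$, and preserves coordinates equal to $\pm1$.

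It remains to check that $R(u,c)\in Z_c$. Sort the coordinates of $u$, breaking ties in any way, and list them in the order largest, smallest, second largest, second smallest, and so on. At the $n$-th position in this list, $R$ has the value
\[
r_n=(-1)^{n+1}\sum_{i\geq n}w_i .
\]
Let $m$ attain the maximum defining $\mu$. Since $E_m\geq\mu$ and $O_m\geq\mu$, we have $w_n=0$ for even $n>2m+1$ and for odd $n<2m+1$. Thus $r_{2m+1}=c$, and $r_{n+1}=-r_n$ for each of these $n$. The corresponding pairs $\{n,n+1\}$ partition $\{1,\ldots,N\}\setminus\{2m+1\}$.
\end{proof}

The number $2d+1$ enters through the size of the excluded set. That set has dimension at most $d$, so a $d$-dimensional compact space can avoid it.

\begin{lemma}\label{lem:generic}
Let $K$ be compact metrizable with $\dim K\leq d$. Then the cancelling maps form a dense $G_\delta$ subset of $C(K,\R^N)$.
\end{lemma}

\begin{proof}
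It is enough to require \eqref{eq:def} for $\psi$ in a countable dense set and for $\varepsilon=1/n$. For fixed $\psi$ and $\varepsilon$, the set of $\varphi$ that satisfy \eqref{eq:def} for some $\lambda$ is open. By Baire's theorem, we only have to prove that it is dense.

Let $B=\{t\in\R^N:\sin t\notin\Omega\}$. If $t\in B$, then $\sin t$ has at most $d+1$ positive gaps, so its coordinates take at most $d$ distinct values in $(-1,1)$. Now $\sin a=\sin b$ forces $a-b$ or $a+b$ to lie in $\pi\Z$, and $\sin a=\pm1$ forces $a\in\pi/2+\pi\Z$. Hence $B$ is covered by countably many affine subspaces $a_l+L_l$ with $\dim L_l\leq d$.

For $t\notin B$ and $c\in[0,1]$ we define $\widetilde R(t,c)\in\R^N$ as follows. Choose an interval $[k\pi-\pi/2,k\pi+\pi/2]$, $k\in\Z$, containing $t_q$, and let $\widetilde R_q(t,c)$ be the unique point of it whose sine is $R_q(\sin t,c)$. If $t_q$ belongs to two such intervals, then $\sin t_q=\pm1$, and by Lemma~\ref{lem:pairing} both choices give $t_q$. So $\widetilde R$ is well defined and continuous, and
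\[
\sin\widetilde R(t,c)\in Z_c,\qquad \|\widetilde R(t,c)-t\|\leq\pi .
\]

Let $\varphi^0\in C(K,\R^N)$ and $\lambda>0$. Take a coloured partition so fine that $\lambda\varphi^0$ varies by less than $1/2$ on each $U_i$. Each quotient $\R^N/L_l$ has dimension at least $d+1$. So almost every choice of $y_1,\ldots,y_r\in\R^N$ has the property that, for all $l$, any $d+1$ or fewer of the vectors $y_i-a_l$ are linearly independent modulo $L_l$. Make such a choice with $\|y_i-\lambda\varphi^0(x_i)\|<1/2$. Then $h=\sum_i\eta_iy_i$ avoids $B$ and is within $1$ of $\lambda\varphi^0$. The map
\[
\varphi(x)=\lambda^{-1}\widetilde R\big(h(x),\psi(x)\big)
\]
satisfies $\sin\lambda\varphi(x)\in Z_{\psi(x)}$ for all $x$, and it is within $(\pi+1)/\lambda$ of $\varphi^0$. Since $\lambda$ is arbitrary, density follows.
\end{proof}

The next lemma gives approximation to any accuracy, with a bound on the outer curve that does not depend on the accuracy. This bound is what allows an infinite iteration without convexity. We state the lemma for groups, for use in the next section.

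\begin{lemma}\label{lem:approx}
Let $K$ be compact metric with $\dim K\leq d$, and let $\varphi:K\to\R^N$ be cancelling. Let $G$ be an abelian topological group, and let $H:K\times[0,1]\to G$ be continuous with $H(x,0)=0$. For every neighborhood $U$ of $0$ there is a continuous $g:\R\to G$ such that
\[
H(x,1)-\sum_{q=1}^Ng(\varphi_q(x))\in U\qquad\text{for all }x\in K,
\]
and every value of $g$ is a sum of $2d+2$ elements of $\pm H(K\times[0,1])$.
\end{lemma}

\begin{proof}
Choose a symmetric neighborhood $W$ of $0$ such that any sum of $(2d+2)(N+1)$ elements of $W$ lies in $U$. Take a coloured partition so fine that $H(x,s)-H(x_i,s)\in W$ for $x\in U_i$ and $s\in[0,1]$.

Let $A:[0,1]\to G$ run forward and back along each of the paths $H(x_i,\cdot)$:
\[
A\Big(\frac{2i-2+s}{2r}\Big)=A\Big(\frac{2i-s}{2r}\Big)=H(x_i,s),\qquad 1\leq i\leq r,\quad 0\leq s\leq1 .
\]
Extend $A$ to a continuous odd map on $[-1,1]$. For $j=0,\ldots,d+1$ let $s_j$ be the sum of the $\eta_i$ of colour less than $j$, so that $s_0=0$ and $s_{d+1}=1$. For each colour $j$, Tietze's theorem gives a continuous $a_j:K\to[0,2r-2]$ equal to $2i-2$ on each $S_i$ of that colour. Put
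\[
\psi_j^+=\frac{a_j+s_{j+1}}{2r},\qquad \psi_j^-=\frac{a_j+s_j}{2r}.
\]

Fix $x$ and $j$, and compare
\[
A(\psi_j^+(x))-A(\psi_j^-(x))\qquad\text{with}\qquad H(x,s_{j+1}(x))-H(x,s_j(x)).
\]
If $s_{j+1}(x)=s_j(x)$, both vanish. Otherwise $x\in S_i$ for some $i$ of colour $j$, and the first expression equals $H(x_i,s_{j+1}(x))-H(x_i,s_j(x))$. In either case they differ by an element of $W+W$. Summing over $j$, we find that
\begin{equation}\label{eq:telescope}
H(x,1)-\sum_{j=0}^d\big(A(\psi_j^+(x))-A(\psi_j^-(x))\big)
\end{equation}
is a sum of $2d+2$ elements of $W$.

Choose $\varepsilon>0$ such that $A(t)-A(t')\in W$ when $|t-t'|<\varepsilon$, and let $\lambda_j^\pm$ satisfy \eqref{eq:def} for $\psi_j^\pm$. By \eqref{eq:cancel}, each of the $2d+2$ differences
\[
A(\psi_j^\pm(x))-\sum_{q=1}^NA\big(\sin\lambda_j^\pm\varphi_q(x)\big)
\]
is a sum of $N$ elements of $W$. Together with \eqref{eq:telescope}, this shows that
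\[
g(t)=\sum_{j=0}^d\big(A(\sin\lambda_j^+t)-A(\sin\lambda_j^-t)\big)
\]
has the required properties.
\end{proof}

\begin{theorem}\label{thm:F}
Let $X$ be a TVS, and let $K\subset X$ be compact and metrizable with $\dim K\leq d$. There is a uniformly continuous map $\varphi:X\to\R^{2d+1}$ with the following property. For every $F$-space $Y$, every continuous $T:K\to Y$ and every $\varepsilon>0$, there is a continuous $g:\R\to Y$ such that
\begin{equation}\label{eq:main}
T(x)=\sum_{q=1}^{2d+1}g(\varphi_q(x))\qquad\text{for all }x\in K,
\end{equation}
and $\sup_\R|g|\leq(2d+2)\sup_K|T|+\varepsilon$. Every $\varphi$ whose restriction to $K$ is cancelling has this property. If $K$ is not assumed metrizable, the same conclusion holds with $\varphi$ depending on $T$.
\end{theorem}

\begin{proof}
Take a cancelling map on $K$, by Lemma~\ref{lem:generic}, and extend it to $X$ by Kat\v{e}tov's theorem. Put $T_0=T$. Given $T_n$, apply Lemma~\ref{lem:approx} to $H(x,s)=sT_n(x)$. We obtain a continuous $g_n:\R\to Y$ such that, with $T_{n+1}=T_n-\sum_qg_n\circ\varphi_q$,
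\[
\sup_\R|g_n|\leq(2d+2)\sup_K|T_n|,\qquad \sup_K|T_{n+1}|\leq\frac{2^{-n-1}\varepsilon}{2d+2}.
\]
By completeness, $g=\sum_{n\geq0}g_n$ converges uniformly. It satisfies the stated bound, and \eqref{eq:main} holds because $T_n\to0$.

If $K$ is not metrizable, factor $T$ through a compact metrizable $K'$ with $\dim K'\leq d$, by Marde\v{s}i\'c's theorem. Apply the preceding iteration on $K'$, compose the encoder with the map $K\to K'$, and extend it to $X$ as before.
\end{proof}

We record two consequences. First, take $Y=L^0$ over a probability space. The theorem says that every random field $(\xi_x)_{x\in K}$ that is continuous in probability satisfies $\xi_x=\sum_q\zeta_{\varphi_q(x)}$ almost surely, for each $x$. Here $(\zeta_t)_{t\in\R}$ is a single one-parameter process, again continuous in probability. No moment assumption is involved.

Second, let $K$ be metrizable and let $Y$ be any TVS. For $H(x,s)=sT(x)$, the curve in Lemma~\ref{lem:approx} lies in the span of the vectors $T(x_i)$. On a compact interval it can therefore be approximated by a shallow network with any continuous nonpolynomial activation $\sigma$ \cite{Pinkus}. Hence the maps
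\[
x\longmapsto\sum_{i=1}^m\Big(\sum_{q=1}^{2d+1}\sigma(a_i\varphi_q(x)+b_i)\Big)y_i,\qquad y_i\in Y,
\]
approximate every $T$, with one fixed encoder. Such a density statement could also be deduced from \cite{Zappala} and the scalar superposition theorem. That route gives no control of the outer curves as the accuracy improves, so it does not lead to \eqref{eq:main}.

On a cube, the encoders above need not be sums of functions of one variable. For quasi-Banach targets this additive form can be retained by a different argument. We write the map as a long sum, and distribute the summands among the $N$ terms.

\begin{theorem}\label{thm:cube}
Let $d\geq2$, and let $\kappa_{iq}$ be Kolmogorov's functions. For every quasi-Banach space $Y$ and every continuous $T:[0,1]^d\to Y$ there are continuous $g_q:\R\to Y$ such that
\[
T(x_1,\ldots,x_d)=\sum_{q=1}^{2d+1}g_q\Big(\sum_{i=1}^d\kappa_{iq}(x_i)\Big).
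\]
\end{theorem}

\begin{proof}
Write $\varphi_q$ for the inner sums. Fix a $p$-norm on $Y$, and use the supremum norm for maps. For real $m>0$, let $\mathcal L_m$ consist of the finite sums $f=\sum_i\alpha_iy_i$, where $\|y_i\|\leq1$, the $\alpha_i:[0,1]^d\to[0,1]$ are continuous, and at most $m$ of them are nonzero at each point. Such a map satisfies $\|f\|\leq m^{1/p}$.

Let $f\in\mathcal L_m$ and $\ell=m/N+2$. We claim that there are continuous $g_q$ with $\|g_q\|\leq\ell^{1/p}$ for which $f-\sum_qg_q\circ\varphi_q$ is as close as we wish to $\mathcal L_{2d\ell}$.

Let $\tau>0$. For each $x$, place intervals $J_i(x)$ of lengths $\min(1,\alpha_i(x)/\tau)$ side by side, starting at $0$. They lie in $[0,m]$. Put
\[
f_q(x)=\sum_i(\alpha_i(x)-\tau)_+\ \mathrm{length}\Big(J_i(x)\cap\Big[\frac{(q-1)m}N,\frac{qm}N\Big]\Big)\,y_i .
\]
Only intervals of length $1$ contribute. Hence $f_q\in\mathcal L_\ell$, and $\sum_qf_q=\sum_i(\alpha_i-\tau)_+y_i$ tends to $f$ as $\tau\to0$.

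Take families $\mathcal S_q$ from the separation property, so fine that $f_q$ varies by at most $\tau$ on each $S\in\mathcal S_q$. For fixed $q$, choose points $x_S\in S$ and continuous $\theta_S:\R\to[0,1]$ with disjoint supports and with $\theta_S=1$ on $\varphi_q(S)$. Set $g_q=\sum_S\theta_Sf_q(x_S)$. The remainder $r_q=f_q-g_q\circ\varphi_q$ belongs to $\mathcal L_{2\ell}$, and $\|r_q(x)\|\leq\tau$ on $\bigcup\mathcal S_q$. The function
\[
\chi_q(x)=\min\big(1,(\|r_q(x)\|/\tau-1)_+\big)
\]
vanishes on $\bigcup\mathcal S_q$, and $\|r_q-\chi_qr_q\|\leq2\tau$. At most $d$ of the $\chi_q$ are nonzero at any point, so $\sum_q\chi_qr_q\in\mathcal L_{2d\ell}$. Taking $\tau$ small proves the claim.

The map $m\mapsto2d(m/N+2)$ is a contraction with fixed point $4dN$. Put $m_0=4dN+1$ and fix an integer $M\geq4m_0^{1/p}$. Suppose $\|T\|\leq1$. As in \cite[Lemma~4.1]{Zappala}, fine partitions of unity show that $T$ is a uniform limit of maps in $\mathcal L_{d+1}$. Repeating each summand $M$ times, we see that $MT$ is a uniform limit of maps in $\mathcal L_{M(d+1)}$. After a number of applications of the claim depending only on $d$ and $p$, the remainder is arbitrarily close to $\mathcal L_{m_0}$. Dividing by $M$, we obtain continuous $g_q$ with
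\[
\|g_q\|\leq C(d,p),\qquad \Big\|T-\sum_qg_q\circ\varphi_q\Big\|\leq\frac{2m_0^{1/p}}M\leq\frac12 .
\]
We now repeat this with the rescaled remainder. The resulting series of outer curves converge uniformly, since $\sum_n2^{-np}<\infty$.
\end{proof}

\section{Exact representation in topological groups}

We now let the target be a completely metrizable topological group $G$. There is an obvious obstruction. A product of maps $g_q\circ\varphi_q$ is homotopic to a constant, as one sees by shrinking each $\varphi_q$ to $0$. We show that there is no other.

The role of scalar multiplication is taken by the \emph{path group} $PG$, which consists of the continuous paths $\omega:[0,1]\to G$ starting at the identity. With pointwise multiplication and the compact-open topology, it is a completely metrizable group. For $s\in[0,1]$ put $(s\cdot\omega)(t)=\omega(st)$. This operation is jointly continuous, $0\cdot\omega$ is the identity, and $1\cdot\omega=\omega$. The identity has a basis of symmetric neighborhoods $V$ with $s\cdot V\subset V$ for all $s$.

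Suppose that $T:K\to G$ is homotopic to the constant $c$. A homotopy from the identity element to $c^{-1}T$ is a continuous map $K\to PG$, and evaluation at $1$ is a continuous homomorphism $PG\to G$. Since $c$ can be absorbed in the first factor, it suffices in both theorems below to represent continuous maps into $PG$.

\begin{theorem}\label{thm:abelian}
Let $K$ be compact metrizable with $\dim K\leq d$, and let $\varphi:K\to\R^{2d+1}$ be cancelling. Let $G$ be a completely metrizable abelian group. A continuous map $T:K\to G$ has the form $\sum_{q=1}^{2d+1}g_q\circ\varphi_q$, with continuous $g_q:\R\to G$, if and only if it is homotopic to a constant.
\end{theorem}

\begin{proof}
By \cite{Klee}, the topology of $G$ is given by a complete invariant metric. The associated supremum metric on $PG$ is complete and invariant, and $|s\cdot\omega|\leq|\omega|$. The iteration in the proof of Theorem~\ref{thm:F} therefore applies to maps into $PG$, with $H(x,s)=s\cdot T_n(x)$.
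\end{proof}

For example, the measurable subsets of $[0,1]$ modulo null sets form a contractible, completely metrizable group under symmetric difference. So every continuous family of such sets indexed by $K$ is a symmetric difference of $2d+1$ one-parameter families evaluated at the $\varphi_q$.

Without commutativity, factors can cancel only when they are adjacent. We therefore use $N$ fixed pairs of inner functions $(u_k,v_k)$, and arrange that the corrections to each pair cancel outside a union of small sets.

Let $CK$ be the cone obtained from $K\times[0,1]$ by collapsing $K\times\{0\}$ to a point $*$. We write $[x,s]$ for its points and fix a compatible metric on it. Put $\epsilon_k=(-1)^{k+1}$. Products are taken in increasing order of the index.

\begin{definition}
Continuous functions $u_k,v_k:K\to\R$, $k=1,\ldots,N$, form a \emph{$\delta$-localizing system} if there are continuous curves $\gamma_k:\R\to CK$ and functions $b_k:K\to[0,1]$ such that the following hold for every $x\in K$.
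\begin{itemize}
\item[(i)] $\prod_{k=1}^Nf(b_k(x))^{\epsilon_k}=f(1)$ for every map $f$ from $[0,1]$ into a group.
\item[(ii)] For each $k$, either $\gamma_k(u_k(x))$ and $\gamma_k(v_k(x))$ are within $\delta$ of $[x,b_k(x)]$ and $*$ respectively, or they are within $\delta$ of each other and $b_k(x)=0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:local}
If $K$ is compact metrizable and $\dim K\leq d$, there is a system that is $\delta$-localizing for every $\delta>0$.
\end{lemma}

\begin{proof}
By a graph we mean a finite union of nondegenerate segments in $\R^2$. Let $\mathcal P\subset C(K,\R^2)$ be the set of maps whose range lies in a graph. We apply Baire's theorem in the closure of $\mathcal P^N$. It suffices to show, for fixed $\delta$, that every $(w_1,\ldots,w_N)\in\mathcal P^N$ is a limit of elements of $\mathcal P^N$ that have a neighborhood consisting of $\delta$-localizing systems.

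Let $w_k$ have range in the graph $\Gamma_k$, and let $\varepsilon>0$. Each $\Gamma_k$ is covered by contractible relatively open sets of diameter less than $\varepsilon$. Take a coloured partition so fine that every $w_k(U_i)$ lies in one of these sets, and that $[x,s]$ is within $\delta/2$ of $[x_i,s]$ for all $x\in U_i$ and all $s$.

Let $\theta_j$ be the sum of the $\eta_i$ of colour $j$, divided by $\max_i\eta_i$. Then $\max_j\theta_j=1$. Put
\[
b_1=\theta_0,\qquad b_{2j}=\min\big(\theta_j,\max_{l<j}\theta_l\big),\qquad b_{2j+1}=\theta_j\qquad(1\leq j\leq d).
\]
Condition (i) follows by applying $d$ times the identity
\[
f(a)\,f(\min(a,b))^{-1}f(b)=f(\max(a,b)).
\]
Let $I_k$ be the set of indices of colour $\lfloor k/2\rfloor$. The function $b_k$ is continuous and vanishes outside $\bigcup_{i\in I_k}S_i$. We now fix $k$ and modify $w_k$ in three steps.

First, the sets $U_i$ with $i\in I_k$ are disjoint. On each of them, apply to $w_k$ a contraction of the small set containing $w_k(U_i)$, for a time given by a Urysohn function supported in $U_i$ and equal to $1$ on $S_i$. This gives $w_k':K\to\Gamma_k$, within $\varepsilon$ of $w_k$, with a constant value $p_i$ on each such $S_i$. The contractions can end at any chosen points of these infinite sets, so we may take the $p_i$ distinct.

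Second, let $\Lambda=\{(a,b):\cos a=\cos b\}$ be the square grid formed by the lines $a\pm b\in2\pi\Z$, and put $t_i=(i-1)\pi/r$. For large $\lambda$ there is a continuous map $\nu:\Gamma_k\to\lambda^{-1}\Lambda$ that moves points by less than $\varepsilon$ and satisfies
\[
\lambda\nu(p_i)\in(t_i,t_i)+2\pi\Z^2\qquad(i\in I_k).
\]
To obtain it, subdivide $\Gamma_k$ into edges shorter than $\varepsilon/10$, with the $p_i$ among the vertices. Move each vertex by $O(1/\lambda)$ to a suitable point of $\lambda^{-1}\Lambda$, and map each edge to a shortest path in that grid.

Third, put
\[
(u_k,v_k)=\nu\circ w_k'+\Big(\frac{\pi b_k}{2r\lambda},\,0\Big).
\]
The range lies in a bounded part of the grid together with finitely many horizontal segments. So this map belongs to $\mathcal P$, and for large $\lambda$ it is within $3\varepsilon$ of $w_k$.

Let $\gamma:\R\to CK$ be the even $2\pi$-periodic curve given by
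\[
\gamma\Big(t_i+\frac{\pi s}{2r}\Big)=\gamma\Big(t_{i+1}-\frac{\pi s}{2r}\Big)=[x_i,s],\qquad 1\leq i\leq r,\quad 0\leq s\leq1,
\]
and let $\gamma_k(t)=\gamma(\lambda t)$. If $b_k(x)=0$, then $\lambda(u_k(x),v_k(x))\in\Lambda$, so $\gamma_k(u_k(x))=\gamma_k(v_k(x))$. Otherwise $x\in S_i$ for some $i\in I_k$, and then $\gamma_k(u_k(x))=[x_i,b_k(x)]$ and $\gamma_k(v_k(x))=*$. Thus (ii) holds with $\delta/2$. Since $\gamma_k$ is uniformly continuous, (ii) holds with $\delta$ for all nearby systems, with the same $\gamma_k$ and $b_k$.
\end{proof}

\begin{theorem}\label{thm:group}
Let $K$ be compact metrizable with $\dim K\leq d$. There are continuous functions $\varphi_1,\ldots,\varphi_{4d+2}:K\to\R$ with the following property. For every completely metrizable topological group $G$, a continuous map $T:K\to G$ has the form
\[
T(x)=g_1(\varphi_1(x))\,g_2(\varphi_2(x))\cdots g_{4d+2}(\varphi_{4d+2}(x)),
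\]
with continuous $g_q:\R\to G$, if and only if it is homotopic to a constant.
\end{theorem}

\begin{proof}
The inner functions are $u_1,v_1,\ldots,u_N,v_N$ from Lemma~\ref{lem:local}. As explained above, we may assume that $T$ takes values in $PG$. Fix a complete compatible metric $\rho$ on $PG$. For a tuple $g=(g_1,\ldots,g_N)$ of continuous curves in $PG$, put
\[
\Pi_g(x)=\prod_{k=1}^Ng_k(u_k(x))\,g_k(v_k(x))^{-1},\qquad e_g(x)=T(x)\,\Pi_g(x)^{-1}.
\]
We must find $g$ with $e_g\equiv1$.

We first describe how to improve a given $g$. Define
\begin{align*}
c_k(x)&=\Big(\prod_{l<k}g_l(u_l(x))\,g_l(v_l(x))^{-1}\Big)\,g_k(u_k(x)),\\
F_k[x,s]&=c_k(x)^{-1}\,\big(s\cdot e_g(x)\big)^{\epsilon_k}\,c_k(x).
\end{align*}
Each $F_k$ is continuous on $CK$, with $F_k(*)=1$. Let $D(g)$ be the compact set $\bigcup_kF_k(CK)$. We claim that for every neighborhood $V$ of $1$ there are continuous curves $h_k:\R\to D(g)$ such that $e_{gh}(K)\subset V$, where $gh=(g_kh_k)_k$.

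Consider the uniformly continuous maps
\[
\Phi_k(x,a,a')=c_k(x)\,F_k(a)\,F_k(a')^{-1}c_k(x)^{-1}
\]
on $K\times CK\times CK$. They satisfy $\Phi_k(x,[x,s],*)=(s\cdot e_g(x))^{\epsilon_k}$ and $\Phi_k(x,a,a)=1$. Given $\delta$, take $\gamma_k$ and $b_k$ from the localizing property, and put $h_k=F_k\circ\gamma_k$. Multiplying out gives
\begin{equation}\label{eq:update}
\Pi_{gh}(x)=\Big(\prod_{k=1}^N\Phi_k\big(x,\gamma_k(u_k(x)),\gamma_k(v_k(x))\big)\Big)\,\Pi_g(x).
\end{equation}
In either case of (ii), the distance from the $k$-th factor in parentheses to $(b_k(x)\cdot e_g(x))^{\epsilon_k}$ tends to $0$ with $\delta$, uniformly in $x$. All these elements lie in a compact set independent of $\delta$, on which the group operations are uniformly continuous. By (i), the product in parentheses in \eqref{eq:update} tends uniformly to $e_g$. Hence $e_{gh}$ tends uniformly to $1$, which proves the claim.

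We now iterate, starting from $g^0_k\equiv1$ and $C_0=\{1\}$. Suppose the curves of $g^n$ take values in a compact set $C_n$, and put $C_{n+1}=C_nD(g^n)$. Note that this compact set is fixed before the next accuracy is chosen. By compactness, there is a symmetric neighborhood $V_n$ of $1$, of diameter less than $2^{-n}$ and with $s\cdot V_n\subset V_n$ for all $s$, such that
\begin{equation}\label{eq:small}
\rho(y\,c^{-1}zc,\;y)<2^{-n}
\end{equation}
whenever $y\in C_{n+1}$, $z\in V_n$, and $c$ is a product of at most $2N$ elements of $C_{n+1}\cup C_{n+1}^{-1}$. The claim gives $g^{n+1}=g^nh$, with values in $C_{n+1}$, such that $e_{g^{n+1}}(K)\subset V_n$.

Every element of $D(g^{n+1})$ has the form $c^{-1}zc$ allowed in \eqref{eq:small}. Therefore
\[
\rho\big(g_k^{n+2}(t),\,g_k^{n+1}(t)\big)<2^{-n}
\]
for all $k$ and $t$, and the curves $g^n_k$ converge uniformly to continuous curves $g_k$. Since $e_{g^n}\to1$, we have $e_g\equiv1$.
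\end{proof}

When $K$ is a cube, the homotopy condition always holds. Thus every continuous map from $[0,1]^d$ into a Polish group, such as the homeomorphism group of a compact manifold, is a product of $4d+2$ curves evaluated at fixed real functions. We do not know whether $4d+2$ can be lowered to $2d+1$ for nonabelian groups, nor whether Theorem~\ref{thm:cube} holds in every $F$-space.

\section{Failure of exact representation in general topological vector spaces}

We finish by examining the hypotheses of Theorem~\ref{thm:F}. An encoder that represents all continuous real functions on $K$ is injective, so a fixed encoder can exist only if $K$ is metrizable and finite dimensional. If $\dim K=d\geq2$, it must have at least $2d+1$ coordinates, by \cite{Sternfeld}. It remains to consider the hypotheses on $Y$.

Let $M(K)=C(K)^*$ be the space of signed measures, with the total variation norm, and let $\delta_x$ be the unit mass at $x$.

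\begin{lemma}\label{lem:measures}
Let $K'$ be a closed subset of a compact metric space $K$. Suppose that $\delta_x=\sum_{q=1}^ng_q(\varphi_q(x))$ for all $x\in K'$, where the $\varphi_q:K'\to\R$ are continuous and the maps $\mu_q=g_q\circ\varphi_q:K'\to M(K)$ are weak$^*$ continuous. Then $\dim K'\leq1$.
\end{lemma}

\begin{proof}
Put $a=1/n$ and $m_q(x)=\mu_q(x)(\{x\})$. Since $\sum_qm_q=1$, each $x\in K'$ satisfies $|m_q(x)|\geq a$ for some $q$.

Fix $q$. The function $\|\mu_q\|$ is lower semicontinuous. So for each integer $j\geq0$ the set
\[
\{x\in K':\ ja/2<\|\mu_q(x)\|\leq(j+1)a/2\}
\]
is a countable union of closed sets. Let $F$ be one of these closed sets, and let $F'\subset F$ be the closure of $\{x\in F:|m_q(x)|\geq a\}$. As $q$, $j$ and $F$ vary, the countably many sets $F'$ cover $K'$.

Let $x\in F'$. Choose $x_l\to x$ in $F$ with $|m_q(x_l)|\geq a$, and pass to a subsequence along which $m_q(x_l)$ converges to some $m$. Then $\mu_q(x_l)-m_q(x_l)\delta_{x_l}$ converges weak$^*$ to $\mu_q(x)-m\delta_x$. Consequently
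\begin{align*}
\|\mu_q(x)\|-|m_q(x)|&\leq\|\mu_q(x)-m\delta_x\|\\
&\leq\liminf_l\big(\|\mu_q(x_l)\|-|m_q(x_l)|\big)\leq\|\mu_q(x)\|-a/2 .
\end{align*}
Thus $|m_q|\geq a/2$ on $F'$. The points of $F'\cap\varphi_q^{-1}(t)$ are therefore atoms of the single measure $g_q(t)$, each of absolute mass at least $a/2$. There are only finitely many such atoms, so $\varphi_q$ is finite-to-one on $F'$. Hurewicz's theorem gives $\dim F'\leq1$, and the sum theorem gives $\dim K'\leq1$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $K$ be compact metrizable with $\dim K\geq2$. There are a complete locally convex TVS $Y_1$, a normed space $Y_2$, and continuous maps $T_i:K\to Y_i$, $i=1,2$, such that $T_i$ is not a finite sum $\sum_qg_q\circ\varphi_q$ for any continuous $\varphi_q:K\to\R$ and $g_q:\R\to Y_i$.
\end{theorem}

\begin{proof}
In both cases $T_i(x)=\delta_x$.

Let $Y_1$ be $M(K)$ with the topology of uniform convergence on compact subsets of $C(K)$. It is complete, because a linear functional on $C(K)$ that is continuous on compact sets is continuous. The map $T_1$ is continuous, because compact subsets of $C(K)$ are equicontinuous. The topology of $Y_1$ is finer than the weak$^*$ topology, so a representation of $T_1$ would contradict Lemma~\ref{lem:measures}.

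Let $Y_2$ be the space of finitely supported measures, with the norm $\sum_k2^{-k}|\mu(f_k)|$, where $(f_k)$ is dense in the unit ball of $C(K)$. It is the increasing union of the sets
\[
M_m=\Big\{\sum_{i=1}^ma_i\delta_{y_i}:\ |a_i|\leq m,\ y_i\in K\Big\}.
\]
Each $M_m$ is bounded in total variation and weak$^*$ compact. Hence the topology of $Y_2$ agrees on it with the weak$^*$ topology. In particular $M_m$ is closed in $Y_2$, and $T_2$ is continuous. Suppose that $T_2=\sum_qg_q\circ\varphi_q$. Then the closed sets
\[
K_m=\{x\in K:\ g_q(\varphi_q(x))\in M_m\text{ for all }q\}
\]
cover $K$, and each has dimension at most $1$ by Lemma~\ref{lem:measures}. The sum theorem gives $\dim K\leq1$, a contradiction.
\end{proof}

\end{document}
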